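# Correlated tastes and the number of sorting dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the number of dimensions in which spouses' attributes are complementary be learned without the logit assumption? We keep the quadratic matching model of Dupuy and Galichon (2014), including the independence between sympathy shocks and own attributes, but let shocks be correlated across partners. In any dimension, every nondegenerate Gaussian matching with distinct positive canonical correlations is then the unique equilibrium matching of a market whose affinity matrix has rank one. The same holds after any sufficiently small, smooth, rapidly decaying perturbation of its log-density. No test of rank one that is valid for such shocks has power above its level against these matchings. For Gaussian attributes and logit shocks mixed with Gaussian random coefficients, we give the exact bound on spurious sorting in terms of the variance that the coefficients explain.

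## 1. Introduction

Since Becker (1973), many models of marriage have summarized each partner by one index of attractiveness. Dupuy and Galichon (2014) made this simplification testable. They write the systematic joint utility of a couple as $x'Ay$, estimate the *affinity matrix* $A$, and interpret its rank as the number of sorting dimensions. With ten attributes of Dutch spouses, they reject every rank from one to nine. Later work has refined the rank test (Chen and Fang, 2019) and the estimation of low-rank affinity matrices (Dupuy, Galichon and Sun, 2019).

These analyses of $A$ use logit sympathy shocks, which are independent across potential partners. As Dupuy and Galichon point out, this excludes a man who simply likes tall women. One might expect such tastes to distort the entries of $A$ while leaving its rank detectable. If tastes are independent of one's own attributes and only one index enters $x'Ay$, nothing seems left to sort the other attributes. We show that this reasoning fails, in three steps.

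First, we determine the identified set for the rank at a nondegenerate Gaussian matching with $d$ positive canonical correlations. Among markets with a unique equilibrium matching, it is $\{m,\dots,d\}$, where $m$ is the largest multiplicity of a canonical correlation. Generically $m=1$. One index then reproduces exactly the distribution of couples of a $d$-dimensional logit market. It suffices to add Gaussian random coefficients to the logit shocks.

Second, we show that the phenomenon survives departures from normality. Identification failures at Gaussian distributions often disappear when the distribution is perturbed. Here a fixed rank-one matrix generates all small, smooth, rapidly decaying perturbations of a generic Gaussian matching. These include full-rank logit matchings with non-Gaussian attributes. This is the main technical result, and it requires constructing nonlinear random tastes.

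Third, we measure what remains of the rank test under a limited departure from logit. With Gaussian attributes and Gaussian random coefficients, we bound the spurious canonical correlations by the share of residual variance due to the coefficients. The bound is attained.

The closest earlier work concerns finitely many types. Galichon and Salanié (2022) identify the surplus when the distribution of shocks is known, and Galichon and Salanié (2024) treat estimation with random coefficients. Gualdani and Sinha (2023) show that any surplus fits the data if shocks may depend freely on one's own type. They also characterize identified sets by linear programming under restrictions such as independence. We maintain independence and find the possible ranks explicitly, with continuous attributes. Bojilov and Galichon (2016) solve the Gaussian model with pure logit shocks, which is the case of Lemma 2 without random coefficients. Chiappori, Nguyen and Salanié (2026) find logit estimates fairly robust to certain omitted attributes and to nonseparable shocks, which are different departures from ours. To our knowledge, the identification of the rank under correlated shocks has not been settled before.

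Section 2 sets out the model. Section 3 contains the impossibility results and Section 4 the sharp bound. Section 5 concludes. Proofs are in the appendices.

## 2. The model with correlated sympathy shocks

### 2.1. Markets and equilibrium

Men and women have attributes $x,y\in\mathbb R^d$, with distributions $P$ and $Q$ that have finite second moments. A man also has an unobserved taste $\omega$, drawn from a standard Borel space **independently of $x$**. A woman has a taste $\tilde\omega$, drawn independently of $y$. Their joint utility is
$$x'Ay+\varepsilon(\omega,y)+\eta(\tilde\omega,x),\tag{2.1}$$
where the shocks $\varepsilon$ and $\eta$ are measurable with values in $[-\infty,\infty)$. We call these data a *market*.

A coupling of the two populations is *admissible* if the realized shocks $\varepsilon(\omega,Y)$ and $\eta(\tilde\omega,X)$ are integrable. An *equilibrium* is an admissible coupling together with integrable payoffs $u(x,\omega)$ and $v(y,\tilde\omega)$ that satisfy two conditions. The sum $u+v$ is at least (2.1) for all pairs, outside a null set of each population. It equals (2.1) for almost all matched pairs.

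Integrating these conditions shows that an equilibrium maximizes expected joint utility among admissible couplings. It also shows that any other maximizer is an equilibrium with the same payoffs.

The econometrician observes the *matching*, that is, the law $\pi$ of $(X,Y)$. We say that a market **generates** $\pi$ if it has an equilibrium and all its equilibria have matching $\pi$. Our examples therefore cannot rely on a convenient way of breaking ties.

The following criterion is the usual reduction of a separable market to two choice problems (Choo and Siow, 2006; Galichon and Salanié, 2022).

**Lemma 1.** *Let $\pi$ have marginals $P$ and $Q$, and let $U+V=x'Ay$, with $U$ and $V$ finite and $\pi$-integrable. Suppose that for each $x$, the function $U(x,\cdot)+\varepsilon(\omega,\cdot)$ almost surely has a unique maximizer, whose law is $\pi(\cdot|x)$. Suppose that the maximum is integrable in $(x,\omega)$, and that the corresponding conditions hold for $V(\cdot,y)+\eta(\tilde\omega,\cdot)$. Then the market generates $\pi$, and in every equilibrium almost all agents obtain their maximizers.*

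### 2.2. Adding random coefficients

In the continuous logit model, a man's acquaintances $(y_j,e_j)$ form a Poisson process with intensity $dy\,\exp(-e)\,de$. Put $e(y_j)=e_j$, and $e(y)=-\infty$ elsewhere. A *mixed logit market* has shocks
$$\varepsilon(y)=\xi'y+\tfrac12e(y),\qquad \eta(x)=\zeta'x+\tfrac12\tilde e(x).$$
Here $\tilde e$ is the women's analogue of $e$, and $\xi\sim\mathcal N(0,\Omega_\xi)$ and $\zeta\sim\mathcal N(0,\Omega_\zeta)$ are independent of the Poisson processes. When $\Omega_\xi=\Omega_\zeta=0$, this is the model of Dupuy and Galichon with their scale parameter $\sigma=1$.

For a matrix $\Sigma$ of operator norm less than one, let $\pi_\Sigma$ be the Gaussian matching with standard normal marginals and $\mathbb E[XY']=\Sigma$.

**Lemma 2.** *A mixed logit market with $P=Q=\mathcal N(0,I)$ generates $\pi_\Sigma$ for exactly one $\Sigma$. This matrix is characterized by*
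$$A=\Sigma R+S\Sigma,\tag{2.2}$$
*where $R$ and $S$ are the unique symmetric solutions of*
$$\begin{aligned}R(I-\Sigma'\Sigma)R-\tfrac12R&=\Omega_\xi, & 2R&\succeq(I-\Sigma'\Sigma)^{-1},\\ S(I-\Sigma\Sigma')S-\tfrac12S&=\Omega_\zeta, & 2S&\succeq(I-\Sigma\Sigma')^{-1}.\end{aligned}\tag{2.3}$$
*In equilibrium, $\operatorname{Var}(Y|X,\xi)=(2R)^{-1}$ and $\operatorname{Var}(X|Y,\zeta)=(2S)^{-1}$.*

Invertible affine changes of $x$ and of $y$ preserve the rank of $A$. They also preserve both classes of markets, up to utility terms that involve only one partner. Any nondegenerate Gaussian matching can therefore be put in the canonical form $\pi_D$, with
$$D=\operatorname{diag}(\rho_1,\dots,\rho_d),\qquad 1>\rho_1\ge\dots\ge\rho_d\ge0.$$
The $\rho_i$ are the canonical correlations. Write $\Gamma=I-D^2$.

Without random coefficients, Lemma 2 gives $R=S=\Gamma^{-1}/2$. An analyst who assumes logit shocks thus recovers the affinity matrix
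$$B=D\Gamma^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_i=\frac{\rho_i}{1-\rho_i^2},$$
and finds $d$ sorting dimensions whenever $\rho_d>0$.

## 3. One index is enough

### 3.1. Gaussian matchings

**Theorem 1.** *Let $\rho_d>0$, and let $m$ be the largest multiplicity among $\rho_1,\dots,\rho_d$.*

*(i) For every $r\in\{m,\dots,d\}$, some mixed logit market with $\operatorname{rank}A=r$ generates $\pi_D$.*

*(ii) If $m=1$ and $b\in\mathbb R^d$ has no zero coordinate, one may take $A=c\,bb'$ for any sufficiently large $c>0$.*

*(iii) No market with $\operatorname{rank}A<m$ generates $\pi_D$, whatever its shocks.*

Part (i) rests on equation (2.2). The husband's systematic payoff has cross-derivative $DR$, and the wife's has cross-derivative $SD$. Both have full rank, so each side sorts in every dimension. Logit shocks force these two matrices to be equal. Correlated shocks allow them to differ, through the equilibrium transfer, and their sum may then have rank one.

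Part (ii) shows that the husband's index is almost arbitrary. Suppose that $m=1$ and that his height is correlated with each of his canonical variates. Then the data are consistent with height being the only male attribute in the systematic joint utility.

Part (iii) shows that the construction is optimal over all shock distributions.

**Example 1.** Take $d=2$, $D=\operatorname{diag}(0.4,\,0.1)$ and
$$R=S=\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad \Omega_\xi=\Omega_\zeta=\begin{pmatrix}34.34&34.60\\34.60&35.69\end{pmatrix}.$$
These matrices satisfy (2.3), and (2.2) gives $x'Ay=(2x_1+x_2)(2y_1+y_2)$. The logit model fits this market perfectly with $B=\operatorname{diag}(10/21,\,10/99)$. Dupuy and Galichon's Saliency Analysis reports the shares $\lambda_i/\sum_j\lambda_j$. It attributes 17.5% of the joint utility to a second pair of indices, although there is none.

### 3.2. Beyond Gaussian matchings

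Let $\mathcal S$ denote the Schwartz space of smooth functions that decay, with all their derivatives, faster than any power. It carries its usual topology.

**Theorem 2.** *Let $1>\rho_1>\dots>\rho_d>0$, and let $b\in\mathbb R^d$ have no zero coordinate. There is a neighborhood of zero in $\mathcal S(\mathbb R^d)\times\mathcal S(\mathbb R^d)\times\mathcal S(\mathbb R^{2d})$ such that, for every $(h_1,h_2,h_3)$ in it, the matching*
$$\pi(x,y)\propto\pi_D(x,y)\exp\{h_1(x)+h_2(y)+h_3(x,y)\}\tag{3.1}$$
*is generated by a market with affinity matrix $A=bb'$.*

When $h_3=0$, the log-density in (3.1) is $x'By$ plus a function of $x$ and a function of $y$. It is then the logit equilibrium for the full-rank matrix $B$ and for its own marginals, which are in general not Gaussian. The term $h_3$ allows arbitrary small nonlinear interactions as well. The shocks in Theorem 2 need not be mixed logit, but they remain independent of own attributes.

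That independence is the difficulty. A single distribution of tastes must produce the right choices for men of every type $x$. By the envelope theorem, this calls for a random payoff $u$ whose gradient at each $x$ has the law of $\nabla_xU(x,Y)$ given $X=x$. In particular, $\mathbb E[\nabla_xU(x,Y)|X=x]$ must be a gradient, and women impose a similar condition on $V=x'Ay-U$. We adjust the transfer to meet both conditions (Lemma 4). We then match the entire conditional distributions by superposing small oscillations (Lemma 3).

**Corollary 1.** *Let $d\ge2$, and consider a test based on any fixed number of independent couples.*

*(i) If it rejects with probability at most $\alpha$ in every mixed logit market with nondegenerate Gaussian attributes and $\operatorname{rank}A=1$, then it does so at every nondegenerate Gaussian matching.*

*(ii) If it rejects with probability at most $\alpha$ at every matching generated by a market with $\operatorname{rank}A=1$, then it does so at every matching in Theorem 2.*

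Indeed, Gaussian matchings with distinct positive canonical correlations are dense in total variation among nondegenerate Gaussian matchings. So (i) follows from Theorem 1, and (ii) is immediate from Theorem 2.

## 4. Bounding the number of sorting dimensions

Corollary 1 leaves room for inference when the departure from logit is limited. We say that a mixed logit market with Gaussian attributes has *variance ratio at most $\kappa$* if
$$\operatorname{Var}(Y|X)\preceq\kappa\operatorname{Var}(Y|X,\xi),\qquad \operatorname{Var}(X|Y)\preceq\kappa\operatorname{Var}(X|Y,\zeta).$$
In words, the random coefficients explain at most a share $1-1/\kappa$ of the residual variance of any linear combination of the partner's attributes. The pure logit model has $\kappa=1$.

For $\kappa>1$ and $k\ge1$, define the Zolotarev number
$$Z_k(\kappa)=\min_{p_1,\dots,p_k>0}\ \max_{1\le t\le\kappa}g(t)^2,\qquad g(t)=\prod_{j=1}^k\frac{t-p_j}{t+p_j}.$$
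We use two published facts about it. The minimizing $g$ takes the values $\pm\sqrt{Z_k(\kappa)}$, with alternating signs, at $k+1$ points of $[1,\kappa]$ (Zolotarev's theorem; see Wachspress, 1962). Moreover, $Z_k(\kappa)\le4\exp(-\pi^2k/\log(4\kappa))$, with $\pi=3.14\ldots$ (Beckermann and Townsend, 2017, Section 3). A direct calculation gives
$$Z_1(\kappa)=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$

**Theorem 3.** *Let $\kappa>1$, and let $k,r\ge1$ be integers with $kr<d$. In every mixed logit market with nondegenerate Gaussian attributes, variance ratio at most $\kappa$ and $\operatorname{rank}A\le r$,*
$$\rho_{kr+1}\le Z_k(\kappa)\,\rho_1.$$
*For every $\rho_1\in(0,1)$, equality holds in some such market.*

The theorem comes from recognizing (2.2) as a Sylvester equation whose coefficients are controlled by the variance ratio. The inequality is then an instance of Beckermann and Townsend's (2017) Theorem 2.1, and equality follows from the classical inversion formula for Cauchy matrices. We claim no novelty for this matrix algebra.

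Since $\lambda_i/\lambda_1\le\rho_i/\rho_1$, the case $k=1$ gives a simple rule for these markets:
$$\operatorname{rank}A\ \ge\ \#\{i:\lambda_i>Z_1(\kappa)\lambda_1\}.$$

**Example 2.** Dupuy and Galichon report the shares 27.98, 16.60, 14.20, 10.07, 9.18, 8.51, 6.24, 4.14, 2.09 and 0.99. Suppose that these were the population shares of a Gaussian market in which each person's attributes are uncorrelated. The rule would give the following bounds.

| Maximal share of residual variance due to random coefficients | 50% | 75% | 90% | 96% | 98% |
|---|---|---|---|---|---|
| $\kappa$ | 2 | 4 | 10 | 25 | 50 |
| Lower bound on $\operatorname{rank}A$ | 10 | 8 | 6 | 3 | 2 |

By Theorem 1, a single index would also reproduce these shares. By Theorem 3 with $k=7$, it would require $\kappa>10^8$. This is an illustration only, since it ignores sampling error and the actual distribution of the Dutch attributes.

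## 5. Summary and Discussion

Independence between tastes and own attributes does not identify the number of sorting dimensions. At generic Gaussian matchings, and throughout the neighborhoods of Theorem 2, it cannot distinguish one dimension from $d$. The rank test of Dupuy and Galichon therefore has no version that is valid under independence alone and has power against these matchings. In the Gaussian mixed logit model, a bound on the variance ratio restores an informative conclusion. Example 2 suggests that a finding of several dimensions can withstand large departures from logit, while the exact count is more fragile.

Two limits should be kept in mind. First, "one index" refers to the systematic joint utility, as it does in Dupuy and Galichon. Our shocks depend on all the partner's attributes. The hypothesis that the *whole* joint utility depends on observables only through an index, as in Chiappori, Oreffice and Quintana-Domeque (2012), is stronger. Second, Theorem 2 is local. We do not determine the smallest possible rank for matchings far from Gaussian.

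## Appendix A. Random payoffs with prescribed gradients

Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Lemma 3.** *Let $\gamma$ be a centered nondegenerate Gaussian density on $\mathbb R^d$, let $c>0$, and let $T$ be a $d\times d$ matrix. There is $\delta>0$ with the following property. Suppose that $p(x,z)=\gamma(z)(1+q(x,z))$ is, for each $x$, a probability density in $z$ with mean zero. Suppose that $q\in C^{d+9}$ and*
$$|\partial^\alpha q(x,z)|\le\delta\big(\langle x\rangle^{-d-1}+\langle x-Tz\rangle^{-d-1}\big),\qquad|\alpha|\le d+9.\tag{A.1}$$
*Then there is a random function $w$, with $w(0)=0$ and an integrable Lipschitz constant, such that $w+c|x|^2/2$ is convex and, for each $x$, the gradient $\nabla w(x)$ exists almost surely and has density $p(x,\cdot)$.*

Producing distributions of gradients by sawtooth oscillations is familiar from the theory of gradient Young measures (Kinderlehrer and Pedregal, 1991). Here we need the exact law at every point, together with a lower bound on the curvature.

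*Proof.* A linear change of $z$ and the dual change of $x$ reduce the problem to standard $\gamma$. Below, $\phi\in C_c^\infty(\mathbb R^d)$ is a test function, and $C$ denotes constants that depend only on $d$ and $c$.

Let $\hat q(k,z)=\int q(x,z)e^{-2\pi\mathrm ik'x}dx$ for $k\in\mathbb R^d$. By (A.1), $\hat q$ and its $z$-derivatives up to order four are bounded by
$$\delta_k=C\delta\langle k\rangle^{-d-5}.$$
Moreover, $\int\gamma\hat q\,dz=0$ and $\int z\gamma\hat q\,dz=0$. The frequency $k$ is fixed in Steps 1 to 3.

**Step 1: second derivatives.** We find functions $M_{ij}$ such that
$$\int\phi\gamma\hat q\,dz=\sum_{i,j}\int M_{ij}\,\partial_i\partial_j\phi\,dz,\qquad|\partial^\beta M_{ij}|\le C\delta_k\gamma(z)\langle z\rangle^{|\beta|-2}\quad(|\beta|\le4).\tag{A.2}$$
Let $\vartheta$ be a smooth probability density supported in the unit ball, and put
$$H_{ij}(s,o)=\gamma(s)\hat q(k,s)\vartheta(o)(s-o)_i(s-o)_j.$$
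Expand $\phi(s)$ around $o$ by Taylor's formula with second-order integral remainder, and integrate against $\gamma(s)\hat q(k,s)\vartheta(o)\,ds\,do$. The affine terms vanish. Substituting $z=ts+(1-t)o$ in the remainder gives the identity in (A.2), with
$$M_{ij}(z)=\int_0^{1/2}(1-t)^{1-d}\!\int H_{ij}\Big(s,\frac{z-ts}{1-t}\Big)ds\,dt+\int_{1/2}^1\frac{1-t}{t^d}\int H_{ij}\Big(o+\frac{z-o}t,o\Big)do\,dt.$$

The bounds are immediate for $|z|\le4$, so let $|z|>4$. The first integrand vanishes unless $|s|\ge3|z|/2$, and the Gaussian tail gives the bound. In the second, put $\tau=1/t-1\in[0,1]$. Then $s=z+\tau(z-o)$ satisfies $(1+\tau)|z|^2\le|s|^2\le9|z|^2$, and $1-t\le\tau$. A derivative of order $\beta$ of the second term is thus at most
$$C\delta_k\gamma(z)|z|^{|\beta|+2}\int_0^\infty\tau e^{-\tau|z|^2/2}d\tau=4C\delta_k\gamma(z)|z|^{|\beta|-2}.$$

Now let $e_1,\dots,e_d$ be the standard basis. To each label $\ell=(i,j,\pm)$, attach
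$$n_1=\tfrac k2+(e_i\pm e_j),\qquad n_2=\tfrac k2-(e_i\pm e_j),\qquad M_\ell=\mp\tfrac14M_{ij}.$$
Write $\partial_n$ for the derivative in $z$ along $n$. Since $\partial_{n_1}\partial_{n_2}=\partial_{k/2}^2-\partial_{e_i\pm e_j}^2$, we obtain
$$\int\phi\gamma\hat q\,dz=\sum_\ell\int M_\ell\,\partial_{n_1}\partial_{n_2}\phi\,dz,\qquad n_1+n_2=k,\qquad |n_1|,|n_2|\le3\langle k\rangle.\tag{A.3}$$

**Step 2: sawtooth functions.** Let $\{t\}$ be the fractional part of $t$. For $z\in\mathbb R^d$, $a\in(0,\infty)^2$ and $\theta\in[0,1)^2$, define
$$w(x)=z'x-\sum_{j=1}^2a_j\int_{\theta_j}^{\theta_j+n_j'x}\{t\}\,dt.\tag{A.4}$$
Because $t-\{t\}$ is nondecreasing, $w+\frac12\sum_ja_j(n_j'x)^2$ is convex. For each $x$ and almost every $\theta$,
$$\nabla w(x)=z-\sum_ja_j\{\theta_j+n_j'x\}n_j.$$
Shifting $\theta$ modulo one therefore gives
$$\int\phi(\nabla w(x))e^{-2\pi\mathrm i(\theta_1+\theta_2)}d\theta=e^{2\pi\mathrm ik'x}F(z,a),\tag{A.5}$$
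where $F(z,a)=\int\phi(z-\sum_ja_j\theta_jn_j)e^{-2\pi\mathrm i(\theta_1+\theta_2)}d\theta$.

For a single wave, the fundamental theorem of calculus gives
$$(a\partial_n+2\pi\mathrm i)\int_0^1\phi(z-a\theta n)e^{-2\pi\mathrm i\theta}d\theta=\phi(z)-\phi(z-an),$$
and $\partial_a+\partial_n$ annihilates the last term. Hence, with $L_j=(\partial_{a_j}+\partial_{n_j})(a_j\partial_{n_j}+2\pi\mathrm i)$,
$$L_1L_2F(z,a)=\partial_{n_1}\partial_{n_2}\phi(z)\quad\text{for every }a.\tag{A.6}$$

**Step 3: weights.** Fix a smooth probability density $\chi_0$ with compact support in $(0,1)$, and put
$$\Lambda(z)=\max(18/c,12)\langle k\rangle^2\langle z\rangle,\qquad\chi(z,a)=\Lambda^2\chi_0(\Lambda a_1)\chi_0(\Lambda a_2).$$
On the support of $\chi$,
$$\sum_ja_j|n_j|^2\le c,\qquad\sum_ja_j|n_j|\le\frac1{2\langle z\rangle}.\tag{A.7}$$
Let $\mu_{k,\ell}(z,a)$ be the formal transpose of $L_1L_2$ applied to $M_\ell\chi$. Since $\int\chi\,da=1$, integration by parts, (A.6) and (A.3) yield
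$$\sum_\ell\iint\mu_{k,\ell}F\,dz\,da=\int\phi\gamma\hat q\,dz.\tag{A.8}$$

In differentiating $M_\ell\chi$, each $\partial_{a_j}$ or $\partial_{n_j}$ multiplies the bound by at most $C\Lambda$, while $a_j\le1/\Lambda$. Each transposed $L_j$ thus costs a factor $C\Lambda$. By (A.2),
$$|\mu_{k,\ell}(z,a)|\le C\delta_k\langle k\rangle^4\gamma(z)\,\Lambda(z)^2\,\mathbf 1\{0<a_1,a_2<1/\Lambda(z)\}.\tag{A.9}$$

Under the positive measure $|\mu_{k,\ell}|\,dz\,da\,d\theta$, the distribution of $\nabla w(x)$ does not depend on $x$, because $\theta$ is uniform. Its density at $\bar z$ is
$$\iint|\mu_{k,\ell}|\Big(\bar z+\sum_ja_j\theta_jn_j,\,a\Big)da\,d\theta\le C\delta_k\langle k\rangle^4\gamma(\bar z).\tag{A.10}$$
To see the inequality, let $z$ be the first argument of the integrand. Where the integrand is nonzero, (A.7) gives $|z-\bar z|\le1/(2\langle z\rangle)$. Hence $\gamma(z)\le C\gamma(\bar z)$ and $\frac12\le\Lambda(z)/\Lambda(\bar z)\le2$, and (A.9) applies.

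**Step 4: superposition.** Give the functions (A.4) the nonnegative weights
$$\Big(|\mu_{k,\ell}|+\operatorname{Re}\big(\mu_{k,\ell}e^{-2\pi\mathrm i(\theta_1+\theta_2)}\big)\Big)dk\,dz\,da\,d\theta,$$
summed over $\ell$. We have $\int\delta_k\langle k\rangle^4dk\le C\delta$. By (A.10), the first term therefore contributes to the law of $\nabla w(x)$ a density $\bar p\le C\delta\gamma$ that does not depend on $x$. By (A.5), (A.8) and Fourier inversion, the second term contributes exactly $\gamma\,q(x,\cdot)$.

Choose $\delta$ so small that $\bar p\le\gamma$, and give the linear functions $w(x)=z'x$ the weight $(\gamma-\bar p)(z)\,dz$. Under the total measure, $\nabla w(x)$ has density $\bar p+\gamma q+\gamma-\bar p=p(x,\cdot)$. In particular, the total mass is one. Convexity of $w+c|x|^2/2$ follows from (A.7). The Lipschitz constant is at most $|z|+1$, which is integrable by (A.9). ∎

## Appendix B. Proofs

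### B.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The men's choices define a law for $(X,\omega,Y)$, and the women's choices a law for $(X,Y,\tilde\omega)$. Both have $(X,Y)\sim\pi$. Glue them along $(X,Y)$, and let $u$ and $v$ be the two maxima. Adding the inequalities $u\ge U+\varepsilon$ and $v\ge V+\eta$ shows that this is an equilibrium. The realized shocks are $u-U$ and $v-V$, which are integrable.

Any other equilibrium coupling maximizes expected joint utility, so it is supported by the same $u$ and $v$. Both inequalities then bind almost surely. Hence agents obtain their unique maximizers, and the matching is $\pi$. ∎

*Proof of Lemma 2.* Put $\Gamma_1=I-\Sigma'\Sigma$ and $\tilde R=2\Gamma_1^{1/2}R\Gamma_1^{1/2}$. The first line of (2.3) reads
$$\tilde R^2-\tilde R=4\Gamma_1^{1/2}\Omega_\xi\Gamma_1^{1/2},\qquad\tilde R\succeq I.$$
The map $t\mapsto t^2-t$ is a homeomorphism from $[1,\infty)$ onto $[0,\infty)$. So $R$ exists, is unique and is continuous in $\Sigma$. The same holds for $S$.

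Suppose that (2.2) holds. Set
$$U=x'\Sigma Ry-\tfrac12y'Ry+\tfrac12x'Sx,\qquad V=x'S\Sigma y-\tfrac12x'Sx+\tfrac12y'Ry.$$
We use the continuous logit formula (Dagsvik, 1994; Dupuy and Galichon, 2014, Appendix A). It states that if $\exp(2F)$ is integrable, then $F+\frac12e$ almost surely has a unique maximizer, whose density is proportional to $\exp(2F)$. The maximum is $\frac12\log\int\exp(2F)$ plus half a standard Gumbel variable.

Given $(x,\xi)$, a man's choice therefore has law $\mathcal N(\Sigma'x+R^{-1}\xi,(2R)^{-1})$, and his payoff is integrable. Given $x$ alone, his choice is Gaussian with mean $\Sigma'x$ and variance $R^{-1}\Omega_\xi R^{-1}+(2R)^{-1}=\Gamma_1$. This is $\pi_\Sigma(\cdot|x)$. Women are treated symmetrically, and Lemma 1 shows that the market generates $\pi_\Sigma$. In particular, (2.2) has at most one solution $\Sigma$.

For existence, note that
$$\operatorname{tr}\big(\Sigma'(\Sigma R+S\Sigma-A)\big)\ge\tfrac12\operatorname{tr}\big(\Sigma'\Sigma\,\Gamma_1^{-1}\big)-\operatorname{tr}(\Sigma'A).$$
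The right side is positive on $\{\|\Sigma\|=t\}$ for $t$ close to one. The continuous map $\Sigma\mapsto\Sigma R+S\Sigma-A$ is thus homotopic to the identity without zeros on this boundary. By Brouwer's degree theorem, it vanishes inside. ∎

### B.2. Proof of Theorem 1

(i) and (ii). Partition $\{1,\dots,d\}$ into $r$ nonempty classes, within each of which the $\rho_i$ are distinct. This is possible for $m\le r\le d$. Take $b$ with no zero coordinate, and let $b^{(l)}$ be its restriction to class $l$, extended by zero. Put
$$A_0=\sum_{l=1}^rb^{(l)}b^{(l)\prime},\qquad(R_0)_{ij}=\frac{(A_0)_{ij}}{\rho_i+\rho_j}.$$
Then $A_0=DR_0+R_0D$ has rank $r$. The matrix $R_0$ is a controllability Gramian, and it is positive definite by the usual argument. For $z\ne0$,
$$z'R_0z=\sum_l\int_0^\infty\Big(\sum_iz_ib_i^{(l)}e^{-\rho_it}\Big)^2dt>0,\tag{B.1}$$
because distinct exponentials are linearly independent.

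For large $c$, the matrices $R=S=cR_0$ satisfy $2R\succeq\Gamma^{-1}$. Then (2.3) with $\Sigma=D$ defines positive semidefinite matrices $\Omega_\xi$ and $\Omega_\zeta$. By Lemma 2, the market with $A=cA_0$ generates $\pi_D$.

(iii) Suppose that $\operatorname{rank}A<m$, and that an equilibrium $(X,\omega,Y,\tilde\omega)$ has matching $\pi_D$. Some eigenspace of $D$, with eigenvalue $\rho>0$, contains a unit vector $e$ with $Ae=0$. Let $N$ be an independent standard normal variable, and put
$$X^*=X+(N-e'X)e,\qquad Y^*=Y+(N-e'Y)e.$$
Both $(X^*,Y)$ and $(X,Y^*)$ have law $\pi_{D-\rho ee'}$. Since tastes are independent of own attributes, $(X^*,\omega)$ has the law of $(X,\omega)$, and $(Y^*,\tilde\omega)$ has the law of $(Y,\tilde\omega)$.

Glue the laws of $(X^*,\omega,Y)$ and $(X,Y^*,\tilde\omega)$ along their attribute pairs. This gives an admissible coupling of the two populations with the same expected shocks as before. Its expected systematic utility differs by $-\rho\,e'Ae=0$. It is therefore an equilibrium with a different matching, so the market does not generate $\pi_D$. ∎

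### B.3. A lemma on transfers

Let $E_N$ be the Banach space of $C^N$ functions, scalar or vector-valued, for which the norm $\sum_{|\alpha|\le N}\sup\langle\cdot\rangle^N|\partial^\alpha F|$ is finite. Fix $N=d+11$, and let $\mathcal E$ be the space of pairs of vector fields in $E_N(\mathbb R^d)$. Write $\mathbb E_D$ for expectation under $\pi_D$. For a function $W(x,y)$, define
$$\mathcal LW=\big(\mathbb E_D[\nabla_xW|X=\cdot\,],\ \mathbb E_D[\nabla_yW|Y=\cdot\,]\big).$$

**Lemma 4.** *If $1>\rho_1>\dots>\rho_d>0$, there is a bounded linear map $\mathcal J:\mathcal E\to E_N(\mathbb R^{2d})$ with $\mathcal L\mathcal J=I$.*

*Proof.* Let $\gamma_0$ be the density of $\mathcal N(0,\Gamma)$. Then $\pi_D(y|x)=\gamma_0(y-Dx)$ and $\pi_D(x|y)=\gamma_0(x-Dy)$. The functions $\gamma_0,\partial_1\gamma_0,\dots,\partial_d\gamma_0$ are linearly independent. So there is $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with
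$$\int\psi\gamma_0=0,\qquad\int(\partial_i\psi_j)\gamma_0=-\mathbf 1\{i=j\}/\rho_i.$$
Define
$$\mathcal J_0(\alpha,\beta)=\alpha(x)'\psi(y-Dx)+\beta(y)'\psi(x-Dy).$$
This map is bounded from $\mathcal E$ to $E_N(\mathbb R^{2d})$. The choice of $\psi$ gives $\mathcal L\mathcal J_0=I+K$, where $K$ is an integral operator with kernels $\partial_i\psi_j(x-Dy)\gamma_0(y-Dx)$ and their mirror images. These kernels are Schwartz functions, because $(x-Dy,\,y-Dx)$ are linear coordinates on $\mathbb R^{2d}$. Hence $K$ is compact. The operator $I+K$ has a finite-dimensional kernel and a closed range of finite codimension.

We claim that this range and $\mathcal L(C_c^\infty)$ together span $\mathcal E$. Otherwise a nonzero continuous functional $\Psi$ annihilates both. Since $\Psi=-\Psi\circ K$, it is integration against smooth vector fields. Thus
$$\Psi(\alpha,\beta)=\mathbb E_D[f(X)'\alpha(X)+g(Y)'\beta(Y)]$$
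for some smooth $f$ and $g$. The condition $\Psi(\mathcal LW)=0$ for all $W\in C_c^\infty$ says that $\operatorname{div}_x(\pi_Df)+\operatorname{div}_y(\pi_Dg)=0$, that is,
$$f(x)'By+x'Bg(y)+\big[\operatorname{div}f-f'\Gamma^{-1}x\big]+\big[\operatorname{div}g-g'\Gamma^{-1}y\big]=0.\tag{B.2}$$
Applying $\partial_{x_i}\partial_{y_j}$ gives $\lambda_j\partial_if_j(x)+\lambda_i\partial_jg_i(y)=0$ for all $x$ and $y$. So $f$ and $g$ are affine, say $f=f_0+\Gamma F_1x$ and $g=g_0+\Gamma F_2y$.

The linear terms of (B.2) give $f_0=Dg_0$ and $g_0=Df_0$, so $f_0=g_0=0$. The quadratic terms show that $F_1$ and $F_2$ are antisymmetric and that $F_1D=DF_2$. Transposing gives $DF_1=F_2D$, and hence $F_1D^2=DF_2D=D^2F_1$. As the $\rho_i$ are distinct, $F_1$ is diagonal, and being antisymmetric it is zero. Then $F_2=0$ and $\Psi=0$, which proves the claim.

There is consequently a finite-dimensional space $\mathcal F\subset C_c^\infty$ such that $(\alpha,\beta,W)\mapsto\mathcal L(\mathcal J_0(\alpha,\beta)+W)$ maps $\mathcal E\times\mathcal F$ onto $\mathcal E$. This bounded map has a finite-dimensional kernel, so it has a bounded right inverse. Composing that inverse with $(\alpha,\beta,W)\mapsto\mathcal J_0(\alpha,\beta)+W$ gives $\mathcal J$. ∎

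### B.4. Proof of Theorem 2

By (B.1), $bb'=DR+RD$ for a positive definite $R$. The Schwartz topology is metrizable. It therefore suffices to take a sequence of triples $(h_1,h_2,h_3)\to0$ and to prove the conclusion for all but finitely many of its terms. All limits below are along this sequence. Write $\pi=e^h\pi_D$, with the normalizing constant included in $h$. Then $h$ and each of its derivatives tend to zero uniformly.

**Step 1: the transfer.** We look for
$$U=x'DRy+G,\qquad V=x'RDy-G,\qquad G=e^{-h}W,$$
such that
$$\mathbb E_\pi[\nabla_xU|X=x]=DRDx,\qquad\mathbb E_\pi[\nabla_yV|Y=y]=DRDy.\tag{B.3}$$
Since $e^h\nabla G=\nabla W-W\nabla h$, these equations are equivalent to $(\mathcal L-\mathcal M)W=\Delta$, where
$$\begin{aligned}\mathcal MW&=\big(\mathbb E_D[W\nabla_xh|X=\cdot\,],\ \mathbb E_D[W\nabla_yh|Y=\cdot\,]\big),\\ \Delta&=\big(-DR\,\mathbb E_D[e^h(Y-DX)|X=\cdot\,],\ DR\,\mathbb E_D[e^h(X-DY)|Y=\cdot\,]\big).\end{aligned}$$

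The norm of $\mathcal M:E_N(\mathbb R^{2d})\to\mathcal E$ tends to zero. We also have $\Delta\to0$ in $\mathcal E$. Indeed, in the first component one can factor out $e^{h_1(x)}$ and the normalizing constant, and replace $e^{h_2+h_3}$ by $e^{h_2+h_3}-1$. The function $(e^{h_2+h_3}-1)\gamma_0(y-Dx)$ tends to zero in $\mathcal S(\mathbb R^{2d})$, because $D$ is invertible. The second component is symmetric.

By Lemma 4, $W=\mathcal J(I-\mathcal M\mathcal J)^{-1}\Delta$ is eventually well defined and solves the equation. Moreover, $G\to0$ in $E_N$.

**Step 2: the law of the marginal utility.** In the coordinates $(x,z_0)$, where $z_0=DR(y-Dx)$, we have
$$z:=\nabla_xU(x,y)-DRDx=z_0+\nabla_xG,$$
and $\nabla_xG\to0$ in $E_{N-1}$. Eventually $z_0\mapsto z$ is a diffeomorphism for each $x$. Write its inverse as $z_0=z+s(x,z)$. Then $s\to0$ in $E_{N-1}$, since each term obtained by implicit differentiation contains a derivative of $G$ as a factor.

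Let $\gamma$ be the density of $\mathcal N(0,DR\Gamma RD)$. Under $\pi(\cdot|x)$, the variable $z$ has a density $p(x,z)=\gamma(z)(1+q(x,z))$, with
$$\log(1+q)=\log\frac{\gamma(z+s)}{\gamma(z)}+\log\det(I+\partial_zs)+h_3(x,y)+h_2(y)-\log\mathbb E_D[e^{h_2+h_3}|X=x].$$
Here $y=D(x-Tz)+(DR)^{-1}s$ and $T=-(DRD)^{-1}$.

The first three terms tend to zero in $E_{N-2}(\mathbb R^{2d})$, and $N-2=d+9$. The last term tends to zero in $\mathcal S(\mathbb R^d)$. The fourth term and its derivatives up to order $d+9$ are bounded by $o(1)\langle x-Tz\rangle^{-d-1}$. Exponentiating, we see that $q$ eventually satisfies (A.1) for any given $\delta$. By (B.3), $p(x,\cdot)$ has mean zero.

**Step 3: the shocks.** Let $3c$ be the smallest eigenvalue of $DRD$. Take the random function $w=w_\omega$ of Lemma 3, with $\omega$ independent of $x$, and put
$$u(x,\omega)=\tfrac12x'DRDx+w_\omega(x),\qquad\varepsilon(\omega,y)=\min_{\bar x}\{u(\bar x,\omega)-U(\bar x,y)\}.$$
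Eventually $\|\partial^2_{xx}U\|\le c$ everywhere. The minimand is then strongly convex, so the minimum exists and is finite. It is measurable, being an infimum over rational $\bar x$.

By construction, $U(x,y)+\varepsilon(\omega,y)\le u(x,\omega)$. If $w_\omega$ is differentiable at $x$, convexity shows that equality holds exactly when
$$\nabla_xU(x,y)-DRDx=\nabla w_\omega(x).$$
By Step 2, exactly one $y$ solves this equation, so it is the unique maximizer. Since $\nabla w_\omega(x)$ has density $p(x,\cdot)$, this maximizer has law $\pi(\cdot|x)$. The maximum $u$ is integrable by Lemma 3, and $U$ is $\pi$-integrable.

Steps 2 and 3 apply to women with $V$ in place of $U$, using the second equation in (B.3). As $U+V=x'bb'y$, Lemma 1 completes the proof. ∎

### B.5. Proof of Theorem 3

By Lemma 2, we may work in canonical coordinates. Let $\tilde R$, $\tilde S$ and $\tilde A$ be the images of $R$, $S$ and $A$ under $M\mapsto2\Gamma^{1/2}M\Gamma^{1/2}$. By Lemma 2 again, the mixed logit markets that generate $\pi_D$ with variance ratio at most $\kappa$ correspond exactly to the pairs of symmetric matrices $\tilde R,\tilde S$ with spectra in $[1,\kappa]$. For these markets,
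$$\tilde A=D\tilde R+\tilde SD.$$

**The inequality.** For $p>0$,
$$(\tilde S+p)D(\tilde R+p)-(\tilde S-p)D(\tilde R-p)=2p\tilde A.$$
Let $g$ be the minimizer in the definition of $Z=Z_k(\kappa)$, and put $g_j(t)=(t+p_j)^{-1}\prod_{l<j}\frac{t-p_l}{t+p_l}$. Telescoping gives
$$D-g(\tilde S)Dg(\tilde R)=\sum_{j=1}^k2p_j\,g_j(\tilde S)\tilde A\,g_j(\tilde R).\tag{B.4}$$
The right side has rank at most $kr$. Hence $\rho_{kr+1}\le\|g(\tilde S)Dg(\tilde R)\|\le Z\rho_1$.

**Equality.** Let $t_0<\dots<t_k$ be the alternation points of $g$. Put $T=\operatorname{diag}(t_i)$ and $H_{ij}=1/(t_i+t_j)$. The matrix $H$ is positive definite, as in (B.1). We have the partial fraction expansion
$$1-\prod_{j=0}^k\frac{t-t_j}{t+t_j}=\sum_{j=0}^k\frac{c_j}{t+t_j},\qquad c_j=\frac{\prod_l(t_j+t_l)}{\prod_{l\ne j}(t_j-t_l)}.$$
It shows that $Hc=\mathbf 1$ and that the $c_j$ alternate in sign. Multiplying $TH+HT=\mathbf 1\mathbf 1'$ on both sides by $H^{-1}$ gives $(H^{-1})_{ij}=c_ic_j/(t_i+t_j)$.

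Let $M_{ij}=|c_ic_j|^{1/2}H_{ij}$ and $J=\operatorname{diag}(\operatorname{sign}c_i)$. Then $M^{-1}=JMJ$ and $g(T)=\pm\sqrt Z\,J$. Also, $MT+TM$ is positive semidefinite of rank one. Identity (B.4) does not require $D$ to be diagonal, so we may apply it with $M$ in place of $D$ and $\tilde R=\tilde S=T$. It shows that $M-ZM^{-1}$ is positive semidefinite of rank at most $k$, and hence singular. The smallest eigenvalue of $M$ is therefore $\sqrt Z$. Since $M^{-1}$ is similar to $M$, the largest is $1/\sqrt Z$.

Take $r$ diagonal copies of $(M,T)$, and change the orthonormal basis so that the first matrix is diagonal and ordered. Rescale it to have largest entry $\rho_1$ and call it $D$. Use the second matrix as both $\tilde R$ and $\tilde S$. Then $\tilde A$ has rank $r$, and $\rho_{kr+1}=Z\rho_1$.

This settles the case $d=(k+1)r$. If $kr<d<(k+1)r$, keep the leading $d\times d$ principal submatrices. If $d>(k+1)r$, append coordinates on which $D=0$ and $\tilde R=\tilde S=I$. Both operations preserve the rank bound, the spectral bounds and the equality. ∎
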